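# THE OPTIMAL CONVERGENCE FACTOR OF A FUNCTIONAL EQUATION WITH POLYNOMIAL SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Després and Ancellin showed that every real polynomial solves a contractive functional equation with piecewise linear data, provided the number $m$ of subintervals exceeds a threshold which depends on the polynomial. We determine the best spectral radius of such an equation. For every polynomial of degree at least two and every $m\ge2$, the infimum is $1/m^2$. In particular two subintervals always suffice for the associated Neural Networks to converge stably and exponentially fast.

2020 *Mathematics Subject Classification.* 65Q20, 39B12, 47B33.

*Keywords.* Functional equation, spectral radius, real polynomials, Neural Networks.

## 1. Introduction

The expansion of $x-x^2$ in iterates of the hat function, a relative of the Takagi function [6], underlies much of the approximation theory of deep ReLU networks [10, 4]. Després and Ancellin [5] extended it to an arbitrary polynomial $H$ through an equation $H=e_0+\sum_i\beta_i\,H\circ e_i$, where the $e_i$ are piecewise linear on $m$ subintervals. They obtain convergence of the fixed point iterations from the condition $\sum|\beta_i|<1$, which they achieve for $m$ above a threshold $m_*(H)$. Their numerical tests converge faster than this condition predicts, with a factor $1/4$ for $m=2$ and $1/9$ for $m=3$ in low degree. Their test in degree four stalls.

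We ask whether the threshold is needed for the iterations or only for the sufficient condition, and what the best convergence factor is for a given polynomial on a given grid. The answer has three parts: a) there is no threshold, b) the infimum of the spectral radius does not depend on the polynomial and, c) it equals $1/m^2$, the value observed in [5] for the parabola.

Besides [5], the closest work we know is by Huang and Zhang [7]. They treat a single piecewise linear map, used both in the composition and as the source term. They prove that a $C^3$ solution is then at most quadratic, and that the best factor for a non affine quadratic is $1/4$. To our knowledge the optimal factor has not been studied for general polynomials.

Our lower bound is elementary and is in the spirit of subdivision theory, where polynomial reproduction forces eigenvalues [2]. For the upper bound we move the unwanted eigenvalues with oscillating coefficients, which act as a delayed feedback. Two ideas are borrowed from control theory. One is stabilization by fast oscillations [9]. The other is that a stable feedback alone may fail to stabilize a system [11], and that one may then modify the output first [3].

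## 2. A functional equation without threshold

The notations are those of [5]. Let $I=[0,1]$, $m\ge 2$ and $h=1/m$. The nodes are $x_j=jh$ for $0\le j\le m$, and the subintervals are $I_j=[x_j,x_{j+1}]$. Polynomials of degree at most $n$ form the space $P^n$. Continuous functions which are affine on each $I_j$ form the space $V_h$, and
$$E_h=\{e\in V_h:\ e(I)\subset I,\ e\text{ is non constant on exactly one subinterval}\}.$$
Unless stated otherwise, $\|\cdot\|$ is the supremum norm or the associated operator norm. The spectral radius is $\rho(\mathcal H)=\lim\|\mathcal H^k\|^{1/k}$.

Let $H$ be a real polynomial of degree $n\geq2$ and let $\theta>0$.

**Problem 1.** *Find $r$ and $(e_0,e_1,\dots,e_r,\beta_1,\dots,\beta_r)\in V_h\times(E_h)^r\times\mathbb R^r$ such that*
$$H=e_0+\mathcal HH,\qquad\text{where }\ \mathcal Hf=\sum_{i=1}^r\beta_i\,f\circ e_i,\tag{2.1}$$
*and such that $\rho(\mathcal H)<\theta$ on $C^0(I)$.*

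The condition used in [5] is $K=\sum|\beta_i|<1$, and it cannot be met on a fixed grid for all polynomials. Take for example $H(x)=\cos(n\arccos(2x-1))$ with $\sin^2(\pi/n)\le h$. This polynomial takes the values $\pm1$ alternately at three points of $I_0$, where $e_0$ is affine. Hence $K\ge\|H-e_0\|\ge1$ for every equation (2.1). For $m=2$ this already happens in degree four. The spectral radius behaves differently.

**Theorem 2.1.** *Let $H$ be any real polynomial of degree $n\ge2$ and let $m\ge2$. Problem 1 has a solution if and only if $\theta>1/m^2$.*

We first prove the lower bound and treat the parabola.

**Lemma 2.1.** *Every equation (2.1) satisfies $\|\mathcal H^k\|\ge\frac12m^{-2k}$ for all $k$.*

*Proof.* The function $H-\mathcal H^kH=\sum_{l<k}\mathcal H^le_0$ is piecewise linear. Choose an open interval on which it is affine, on which all compositions of $k$ maps $e_i$ ($i\geq1$) are affine, and on which $|H''|\ge\frac12\|H''\|$. There one has $\mathcal H^kf=\sum_gc_g\,f\circ g$, with distinct affine maps $g$ such that $|g'|\le m^k$. Take a point $x$ of this interval at which the values $g(x)$ are distinct. Then $\|\mathcal H^k\|\ge\sum|c_g|$, and the identity $H''(x)=\sum c_g(g')^2H''(g(x))$ gives the claim. □

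**Lemma 2.2.** *If $n=2$ and $\theta>h^2$, Problem 1 has a solution.*

*Proof.* Let $g\in V_h$ take the values $0,1,0,\dots$ at the nodes, and let $g_j\in E_h$ coincide with $g$ on $I_j$. Set $\mathcal Af=h^2\sum_jf\circ g_j-hf(0)$. The function $\mathcal Af-h^2f\circ g$ is constant and $\mathcal A1=0$. So $\|\mathcal A^k\|\le Ch^{2k}$.

Let $e\in E_h$ vanish on $[0,1-h]$, with $e(1)=\eta$ small, and set $\mathcal Bf=h(f\circ e-f(0))$. If $m^k\eta\le\frac12$, then $\mathcal A^k\mathcal Bf$ is constant on $[0,\eta]$, so $\mathcal B\mathcal A^k\mathcal B=0$. Thus $\mathcal B(1-s\mathcal A)^{-1}$ stays bounded and its square tends to zero with $\eta$, uniformly for $|s|\le1/\theta$. It follows that
$$1-s(\mathcal A-\mathcal B)=\big(1+s\mathcal B(1-s\mathcal A)^{-1}\big)(1-s\mathcal A)$$
has a uniformly bounded inverse for these $s$.

The operator $\mathcal Hf=(\mathcal A-\mathcal B)f+h\eta^2f\circ g_{m-1}$ has the form required in (2.1), and $\rho(\mathcal H)<\theta$ for small $\eta$. Finally $\sum\beta_i(e_i')^2=1$ on each subinterval, so $H-\mathcal HH\in V_h$. □

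From now on $n\ge3$ and $\theta>m^{-2}$. We reduce Problem 1 to a problem with a continuum of basis functions. Fix a rational number $\lambda\in(m-1,m)$ such that $m\lambda^{-3}<\theta$, which implies $\lambda^{-2}<\theta$. Set
$$\mu=\lambda h\in(1-h,1),\qquad R_+=1/\theta,\qquad R_-=\lambda/\theta .$$
Signs are identified with $\pm1$. For a sign $\sigma$, the set $B_j^\sigma=\{b:\ b+\sigma\lambda I_j\subset(0,1)\}$ is an open interval of length $1-\mu$.

A *kernel* is a family $w=(w_j^\sigma)$ of real functions $w_j^\sigma\in C_c^\infty(B_j^\sigma)$. It defines two operators, indexed by a sign $\tau$:
$$\mathcal M_\tau f(x)=\int w_j^+(b)f(b+\lambda x)\,db+\tau\int w_j^-(b)f(b-\lambda x)\,db,\qquad x\in I_j.\tag{2.2}$$
They send finite measures to functions which are smooth on each $I_j$ and may jump at the nodes. They are compact on $L^\infty(I)$, where their spectral radii are taken. For Lipschitz $f$, one has $(\mathcal M_\tau f)'=\lambda\mathcal M_{-\tau}f'$ inside each subinterval.

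The *moments* of $w$ are the numbers $\int b^kw_j^\sigma(b)\,db$ for $0\le k\le n-1$. Those of order zero are denoted $\kappa_j^\sigma$, and their sum is $\kappa$.

**Lemma 2.3.** *The moments can be prescribed so that every kernel, or family of compactly supported measures, having these moments satisfies:*

*(i) $\lambda^2\mathcal M_+H''=H''$;*

*(ii) $|\kappa|<\theta$;*

*(iii) if $\mathcal M_\tau p=zp$ for a non zero polynomial $p$, then $|z|<1/R_\tau$.*

*Proof.* Take all moments of the $w_j^-$ equal to zero, except for a small $\kappa_0^-\ne0$. The polynomials $H^{(k+2)}(\lambda x)$, $0\le k\le n-2$, form a basis of $P^{n-2}$. By Taylor's formula, (i) therefore holds for exactly one choice of the moments of order at most $n-2$ of the $w_j^+$. The leading coefficients give $\kappa_j^++(-1)^n\kappa_j^-=\lambda^{-n}$. So $\kappa$ is close to $m\lambda^{-n}<\theta$, which is (ii).

Let $\mathcal M_\tau p=zp$ with $p$ of degree $d$. Then $z=\lambda^d(\kappa_j^++\tau(-1)^d\kappa_j^-)$ for all $j$. Comparing $j=0$ and $j=1$ gives $z=\lambda^{d-n}$ and $\tau=(-1)^{n-d}$. If $d\le n-2$, then $z\le\lambda^{-2}$ for $\tau=+$ and $z\le\lambda^{-3}$ for $\tau=-$, as required.

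If $d\ge n-1$, differentiation yields a monic polynomial $q$ of degree $n-1$ with $\mathcal M_-q=q/\lambda$. We exclude this with the remaining moments. Set the moment of order $n-1$ of $w_j^+$ to zero for $j\ge1$. Formula (2.2) for $j=1$ acts on $P^{n-1}$ triangularly, with distinct eigenvalues $\lambda^{k-n}$, so it determines $q$. Changing the moment of order $n-1$ of $w_0^+$ adds an arbitrary constant to $\mathcal M_-q$ on $I_0$. We choose this moment so that the identity fails on $I_0$. □

Kernels with these moments are called *admissible*. We fix a finite dimensional space of kernels on which the moment map is bijective. To *correct the moments* of a kernel is to add the element of this space which makes it admissible.

**Problem 2.** *Find an admissible kernel such that $\rho(\mathcal M_+)<1/R_+$ and $\rho(\mathcal M_-)<1/R_-$.*

**Lemma 2.4.** *If Problem 2 has a solution, so does Problem 1.*

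*Proof.* Let $w$ solve Problem 2, and let $e_{j,b}^\sigma\in E_h$ be equal to $b+\sigma\lambda x$ on $I_j$. For large $N$, adding a small element of the fixed finite dimensional space gives kernels $w_N\to w$ whose moments, computed by Riemann sums on $\mathbb Z/N$, are exactly the prescribed ones. Set
$$\mathcal H_Nf=\frac1N\sum_{j,\sigma}\sum_{b\in\mathbb Z/N}w^\sigma_{N,j}(b)\,f\circ e_{j,b}^\sigma,\qquad\mathcal H_\infty f=\sum_{j,\sigma}\int w_j^\sigma(b)\,f\circ e_{j,b}^\sigma\,db .$$
By (i), $H-\mathcal H_NH\in V_h$. It remains to estimate $\rho(\mathcal H_N)$, which needs care because $\mathcal H_N$ does not converge in norm.

We work on bounded Borel functions, each node being assigned to one adjacent subinterval. Fix $\theta_1<\theta$ larger than $|\kappa|$, $\rho(\mathcal M_+)$ and $\lambda\rho(\mathcal M_-)$. The constants $C$ below do not depend on $k$.

*The limit operator.* The functions $f_k=\mathcal H_\infty^kf$ are Lipschitz for $k\ge1$, with $\|f_1'\|\le C\|f\|$. They satisfy $f_{k+1}'=\lambda\mathcal M_-f_k'$ and $f_{k+1}(0)=\kappa f_k(0)+O(\|f_k'\|)$. Hence $\|\mathcal H_\infty^k\|\le C\theta_1^k$.

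The $\mathcal H_N$ are uniformly bounded, and $\mathcal H_Nf\to\mathcal H_\infty f$ uniformly when $f$ has bounded variation. By induction $\mathcal H_N^kf\to\mathcal H_\infty^kf$ uniformly for such $f$.

*The local part.* Write $\mathcal H_N=\mathcal M_N+\mathcal F_N$, where $\mathcal M_N$ retains on $I_j$ only the terms of index $j$. We claim that for each $k$
$$\limsup_{N\to\infty}\|\mathcal M_N^k\|\le\|\mathcal M_+^k\|+\|\mathcal M_-^k\|\le C\theta_1^k.\tag{2.3}$$
The value $\mathcal M_N^kf(x)$ is a sum of values of $f$ at points $\sigma\lambda^kx+\sum_i\pm\lambda^{k-i}b_i$. In each term we change the signs of the $b_i$ so that the last sum becomes $\sum\lambda^{k-i}b_i$. Since $\lambda$ is rational, a change of variables in $GL_k(\mathbb Z)$ turns this linear form into $\gamma a_1$ with $\gamma\neq0$. Thus
$$\mathcal M_N^kf(x)=\sum_{\sigma}N^{-k}\sum_{a\in(\mathbb Z/N)^k}W_x^\sigma(a)\,f(\sigma\lambda^kx+\gamma a_1)+o(1)\|f\|.$$
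Here $W_x^\sigma$ is a finite sum of fixed smooth compactly supported functions multiplied by indicators of convex sets. Its Riemann approximations therefore converge in $L^1$, uniformly in $x$.

Summing first over $a'=(a_2,\dots,a_k)$ bounds the term of index $\sigma$ by
$$\Big(\int\Big|\int W_x^\sigma(a)\,da'\Big|\,da_1+o(1)\Big)\|f\|.$$
This double integral is the norm of the functional $f\mapsto\frac12(\mathcal M_+^k+\sigma\mathcal M_-^k)f(x)$, which proves (2.3).

*Conclusion.* The $\mathcal F_N$ are uniformly bounded, and their ranges lie in the span of the indicators of the subintervals. So $\limsup_N\|\mathcal H_N^l\mathcal F_N\|\le C\theta_1^l$. The identity
$$\mathcal H_N^k=\mathcal M_N^k+\sum_{l<k}\mathcal H_N^l\,\mathcal F_N\,\mathcal M_N^{k-1-l}$$
gives $\limsup_N\|\mathcal H_N^k\|\le C(k+1)\theta_1^k$. Taking $k$ large and then $N$ large, we get $\|\mathcal H_N^k\|<\theta^k$. □

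## 3. Solution of the reduced problem

The two signs are treated one after the other. Fix $\tau$ and set $\mathbb D=\{s\in\mathbb C:|s|\le R_\tau\}$. Let $X=\bigoplus_jC^1(I_j)$, with complex values. We use the node $y=x_1$, the Dirac mass $\delta$ at $y$, and the jump $Jf=f(y^+)-f(y^-)$. Consider
$$\Gamma(s)=\{(f,c)\in X\times\mathbb C:\ f=s\mathcal M_\tau(f+c\delta)\}.$$
This is the null space of a Fredholm operator of index one, so it has dimension at least one.

We call the kernel *regular* if, for all $s\in\mathbb D$, the space $\Gamma(s)$ is a line on which $(f,c)\mapsto(c,Jf)$ is injective. The line then depends holomorphically on $s$, and the *transfer function*
$$G(s)=Jf/c,\qquad (f,c)\in\Gamma(s)\setminus\{0\},$$
is meromorphic near $\mathbb D$. It is real on the real axis and $G(0)=0$. Its poles in $\mathbb D$ are the points $s$ such that $1/s$ is an eigenvalue of $\mathcal M_\tau$. So
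$$\rho(\mathcal M_\tau)<1/R_\tau\iff G\text{ has no pole in }\mathbb D.\tag{3.1}$$
We show that regular kernels exist, that two operations on $G$ can be realized approximately by changing the kernel, and that these operations can remove all poles.

### 3.1. Regular kernels

**Lemma 3.1.** *Every admissible kernel is a limit in $L^1$ of regular admissible kernels.*

*Proof.* The proof is in four steps.

*Step 1: a small atom.* Fix a small $\epsilon\in(0,1/(2R_\tau))$. Let $Uf(x)=f(\lambda x)$ on $I_0$ and $Uf=0$ elsewhere. The operator $\epsilon U$ corresponds in (2.2) to a mass $\epsilon$ at $b=0$ in the component $w_0^+$. Note that $U^k\delta=\lambda^{-k}\delta_{y/\lambda^k}$.

Let $\mathcal W$ be the affine space of kernels $v$ which have the prescribed moments once this mass is added. We equip it with the $C^1$ norm. It has elements within $O(\epsilon)$ of the given kernel. Denote by $\mathcal K_v$ the operator (2.2) of $v$, for the sign $\tau$. For $|s|<2R_\tau$ and $(g,c)\in X\times\mathbb C$ set
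$$u=\sum_{k\ge0}(s\epsilon U)^k(g+c\delta),\qquad\mathcal P(g,c)=g-s\mathcal K_vu,\qquad\pi(g,c)=\big(c,\ Jg-s\epsilon g(\mu)\big).$$
The operators $\mathcal P$ and $(\mathcal P,\pi)$ are Fredholm, of index $1$ and $-1$. We claim that
$$\text{for a dense set of }v\in\mathcal W,\quad\mathcal P\text{ is onto and }(\mathcal P,\pi)\text{ is injective for all }s\in\mathbb D.\tag{3.2}$$

This implies the Lemma. Indeed, replace the Dirac mass at $b=0$ by a smooth probability density $\chi_\eta$ supported in $(0,\eta)$, and correct the moments. This replaces $U$ by an operator $U_\eta$ and changes $v$ by $O(\eta)$. Define $\mathcal P_\eta$ and $\pi_\eta$ accordingly, with $g(\mu)$ replaced by $\int\chi_\eta(b)g(\mu+b)\,db$. The substitution $f=u-c\delta$ identifies $\ker\mathcal P_\eta$ with $\Gamma(s)$, and $\pi_\eta(g,c)$ with $(c,Jf)$.

The transpose of $U$ is $U^*\varphi(t)=\lambda^{-1}\varphi(t/\lambda)\mathbf 1_{t<\mu}$. For $\varphi$ in a bounded set of $C^1(I)$ and fixed $k$, the functions $(U_\eta^*)^k\varphi$ are bounded by $\|\varphi\|$ and tend to $(U^*)^k\varphi$ uniformly on compact subsets of $(0,1)\setminus\{\mu\}$. Since $y<\mu$, it follows that $(\mathcal P_\eta,\pi_\eta)\to(\mathcal P,\pi)$ in norm, uniformly on $\mathbb D$. Surjectivity and injectivity are open properties of Fredholm operators, so the smoothed kernel is regular for small $\eta$.

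*Step 2: a first variation.* Assume the property in (3.2) fails on a non empty open subset of $\mathcal W$. It can fail at $s$ only if $\ker\mathcal P$ contains a non zero vector with $c=0$. Then $1/s$ is an eigenvalue of $\epsilon U+\mathcal K_v$ on $L^\infty(I)$. Outside the disc of radius $\epsilon$, the spectrum of this operator consists of isolated eigenvalues of finite multiplicity.

Shrink the open set so that, for some $R'\in(R_\tau,2R_\tau)$, no eigenvalue has modulus $1/R'$ and those of larger modulus have constant total multiplicity. Near a point where the number of distinct ones is maximal, they keep their multiplicities and are analytic in $v$ (see [8]). Dimensions of null spaces are upper semicontinuous. After shrinking again, we may assume that they are constant along each of these branches.

We obtain a branch $s(v)$, a point $v$ with $s=s(v)\in\mathbb D\setminus\{0\}$, and an operator $\mathcal Q$, equal to $\mathcal P$ or $(\mathcal P,\pi)$, whose null space and cokernel have constant positive dimensions along the branch. Null vectors then extend differentiably. Differentiating in a direction $\dot v$ gives
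$$\Psi\big(\partial_v\mathcal Q\,\dot v+\dot s\,\partial_s\mathcal Q\big)(g,c)=0$$
for all $(g,c)\in\ker\mathcal Q$ and all continuous functionals $\Psi$ with $\Psi\mathcal Q=0$.

As the index is $\pm1$, one of these two spaces has dimension at least two. So we can choose $(g,c)\ne0$ and $\Psi\ne0$ with $\Psi\,\partial_s\mathcal Q(g,c)=0$. Write $\Psi=(\psi,\alpha,\gamma)\in X^*\times\mathbb C^2$, with $\alpha=\gamma=0$ if $\mathcal Q=\mathcal P$. The measure $u$ attached to $(g,c)$ is non zero, and
$$\psi(\mathcal K_{\dot v}u)=0\quad\text{for every kernel }\dot v\text{ with zero moments}.\tag{3.3}$$

*Step 3: two Volterra equations.* The relation $\Psi\mathcal Q=0$ shows that for $f\in X$
$$\psi(f)=\int\varphi f-\gamma\big(Jf-s\epsilon f(\mu)\big),\qquad\varphi=\sum_{k\geq0}(s\epsilon U^*)^k\varphi_0,$$
where $\varphi_0(t)=s\psi(\mathcal K_v\delta_t)$ belongs to $C_c^\infty(0,1)$. The sum is finite. The function $\varphi$ is smooth on $[0,\mu]$ and on $[\mu,1]$, and it vanishes near $0$ and $1$. Moreover $(\varphi,\gamma)\ne0$, since otherwise $\psi=0$ and then $\alpha=0$.

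If $\gamma=0$, then $\varphi$ cannot vanish to infinite order at all nodes. Suppose it does. Then $U^*\varphi$ is smooth, hence so are $\varphi=\varphi_0+s\epsilon U^*\varphi$ and all the $\varphi\mathbf 1_{I_j}$. The identity $\varphi=s(\epsilon U+\mathcal K_v)^*\varphi$ writes $\varphi$ as a sum of convolutions of the functions $(\varphi\mathbf 1_{I_j})(\pm t/\lambda)$ with fixed measures. So $\|\varphi^{(k)}\|\le C\lambda^{-k}\|\varphi^{(k)}\|$ for all $k$, which forces $\varphi=0$.

Take $j=0$ if $\gamma\ne0$. Otherwise let $x_{j+1}$ be the first node at which $\varphi$ vanishes only to a finite order $d\geq 0$. In both cases $I_j\subset[0,\mu)$ and $\varphi$ vanishes to infinite order at $x_j$. Apply (3.3) with a single component $\dot v_j^\sigma$, equal to the $n$-th derivative of a test function. With $F=u^{(n)}$ we obtain, in the sense of distributions on $B_j^\sigma$,
$$\gamma F(b+\sigma\lambda x_{j+1})+\int_{I_j}\varphi(x)F(b+\sigma\lambda x)\,dx=0 .$$
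If $\gamma=0$, differentiate $d+1$ times in $b$ and integrate by parts. This gives the same equation with $\varphi^{(d+1)}$ in place of $\varphi$ and $-\varphi^{(d)}(x_{j+1})\ne0$ in place of $\gamma$. So in all cases there is $q\in C^\infty[0,\mu]$ such that, up to polynomials of degree less than $n$,
$$u(t)=\int_0^\mu q(a)u(t+a)\,da\ \text{ on }(0,1-\mu),\qquad u(t)=\int_0^\mu q(a)u(t-a)\,da\ \text{ on }(\mu,1).\tag{3.4}$$

*Step 4: $u$ is a polynomial.* By (3.4) the measure $u$ has no atom in $(0,1-\mu)$. If $c\ne0$ it has atoms at all points $y/\lambda^k$. Hence $c=0$ and $u$ is bounded.

Suppose $u\in W^{k,\infty}(0,1)$. By (3.4), $u$ has one more bounded derivative on $(0,1-\mu)$ and on $(\mu,1)$. For $k\ge n$ this derivative is at most $C\|u^{(k)}\|$, with $C$ independent of $k$. Next $g=s\mathcal K_vu$ satisfies $|g^{(k+1)}|\le C\lambda^{k+1}\|u^{(k)}\|$ in each subinterval, and
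$$u(t)=\frac{(u-g)(t/\lambda)}{s\epsilon},\qquad0<t<\mu .$$
A fixed number of applications of this identity carries the regularity and the estimate from $(0,1-\mu)$ to $(0,\mu)$. Near $\mu$, the function $u=g$ is smooth. By induction $u$ is smooth, and $\|u^{(k+1)}\|\le C\|u^{(k)}\|$ for $k\ge n$. So $u$ extends to an entire function of exponential type.

Write $F(t)=\frac1{2\pi i}\oint e^{t\zeta}\widehat F(\zeta)\,d\zeta$ on a large circle, where the Borel transform $\widehat F$ is holomorphic at infinity [1, Chapter 5]. By (3.4), the Laurent series of $\big(1-\int_0^\mu q(a)e^{a\zeta}da\big)\widehat F(\zeta)$ has no negative powers, so this product is entire. The first factor tends to $1$ as $\zeta\to-\infty$. Hence $\widehat F$ is meromorphic on the sphere, that is rational, and $u$ is a finite sum of terms $p_\zeta(t)e^{\zeta t}$ with polynomials $p_\zeta$.

On the last subinterval $u=s\mathcal K_vu$, so every exponent of $u$ is $\pm\lambda$ times an exponent of $u$. A non zero exponent of least modulus therefore cannot exist. Thus $u$ is a non zero polynomial with $(\epsilon U+\mathcal K_v)u=u/s$. This contradicts Lemma 2.3 (iii) and proves (3.2). □

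### 3.2. Feedback by oscillations

We will carry a wave from $y$ back to $y$ in $L$ steps. It must be reflected once, and it must not meet a node on the way.

**Lemma 3.2.** *There is $L_0\geq1$ such that for every $L\ge L_0$ one can find points $p_0,\dots,p_L$, indices $j_1,\dots,j_L$ and an index $1<l_*<L$ with these properties.*

*(i) $p_0=p_L=y$, $j_L=1$, and $p_l$ is interior to $I_{j_l}$ for $0<l<L$.*

*(ii) The map $T_l(x)=p_{l-1}+\lambda(x-p_l)$ sends $I_{j_l}$ into $(0,1)$. For $l=l_*$, so does $\widetilde T(x)=p_{l-1}-\lambda(x-p_l)$.*

*(iii) If $x$ is a node and $0\le k<l\le L$, then $p_k\pm\lambda^{l-k}(x-p_l)$ is not a node, unless $(k,l,x)=(0,L,y)$.*

*Proof.* Given $p_l\in I_j$, the condition on $T_l$ allows exactly the successors $p_{l-1}\in\lambda(p_l-x_j)+(0,1-\mu)$. Consider the successors of the points, other than nodes, of an open interval. If the interval contains no node, they form an interval at least $\lambda$ times longer. If it contains a node, they include $(0,1-\mu)$. If it is $(0,d)$, they include $(0,\min(\lambda d,\mu)+1-\mu)$. So from any non empty open interval, every point of $(0,1)$ is reached in any sufficiently large number of steps.

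Start from $p_L=y$, whose successors fill $(0,1-\mu)$, and go to $p_{l_*}=h/2$. This is the midpoint of $I_0$, so $\widetilde T$ and $T_{l_*}$ have the same image on $I_0$. From the successors of $h/2$ go to $p_0=y$. This gives (i) and (ii), which are open conditions on $(p_1,\dots,p_{L-1})$. For $(k,l)\ne(0,L)$, condition (iii) only removes finitely many hyperplanes. For $(k,l)=(0,L)$ it holds as soon as $\lambda^Lh>1$. □

Convergence of transfer functions means uniform convergence on $\mathbb D$ for the spherical distance.

**Lemma 3.3.** *Let $w$ be a regular admissible kernel with transfer function $G$. Let $L\ge L_0$ and $\alpha\in\mathbb R$, and let $\widetilde G$ be one of the two functions*
$$\text{(a)}\quad G+\alpha s^L,\qquad\qquad\text{(b)}\quad\frac G{1-\alpha s^LG}.$$
*There are admissible kernels $w_\omega$, regular for large $\omega$, whose transfer functions tend to $\widetilde G$ as $\omega\to\infty$. If $\rho(\mathcal M_{-\tau})<1/R_{-\tau}$ holds for $w$, it holds for $w_\omega$ when $\omega$ is large.*

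*Proof.* Set $(A,\nu)=(\alpha,1)$ in case (a) and $(A,\nu)=(\alpha\lambda^L\omega^2,-1)$ in case (b). Set also $\Omega=\lambda^L\omega$.

*Step 1: the kernel.* Fix a small $\eta$, and then a much smaller $\eta'$, both independent of $\omega$. Take smooth even functions $\chi_0,\dots,\chi_L$ as follows:

- $\chi_1$ equals $1$ on $[-\eta,\eta]$ and is supported in $[-2\eta,2\eta]$;
- $\chi_0$ equals $1$ near $0$ and is supported in $[-\eta',\eta']$;
- for $l\ge2$, $\chi_l$ has integral $2$ and is supported in $[-\eta',\eta']$.

For a measure $u$ and $1\le l\le L$, define
$$\Phi_l(t)=\int\chi_l(a)\cos(\lambda^{l-1}\omega a)\,u(t+a)\,da,\qquad\mathcal A_lu=\mathbf 1_{I_{j_l}}\,\Phi_l\circ T_l .$$
There are two exceptions. The operator $\mathcal A_1$ is multiplied by $A$. For a sign $\tau'$, the operator of index $l_*$ is
$$\mathcal A_{l_*}u=\tfrac12\mathbf 1_{I_{j_{l_*}}}\big(\Phi_{l_*}\circ T_{l_*}+\nu\tau\tau'\,\Phi_{l_*}\circ\widetilde T\big).$$
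By Lemma 3.2 (ii), $\sum\mathcal A_l$ is the operator (2.2), for the sign $\tau'$, of a kernel which does not depend on $\tau'$. Its moments are $O(\omega^{-k})$ for all $k$. We add it to $w$ and correct the moments to obtain $w_\omega$. The operators of $w_\omega$ are $\mathcal M'+\sum\mathcal A_l$, where the kernel of $\mathcal M'$ tends to $w$ in $C^\infty$.

Consider a non zero solution $(f,c)$ of
$$f=s\Big(\mathcal M'+\sum_l\mathcal A_l\Big)u,\qquad u=f+c\delta,\qquad|s|\le R_{\tau'} .$$
We allow $\tau'=\tau$ with any $c$, and $\tau'=-\tau$ with $c=0$. Write $f=g+\sum u_l$ with $g=s\mathcal M'u$ and $u_l=s\mathcal A_lu$, and put $u_0=0$. Let $\mathcal N=\|f\|+|c|$. A quantity is *negligible* if it is $O(\omega^{-k}\mathcal N)$ for all $k$, uniformly in $s$ and in the solution. Equality up to such a quantity is denoted $\simeq$.

*Step 2: propagation.* On each subinterval, the derivatives of $g$ of any fixed order are $O(\mathcal N)$. The function $u_l$ is a combination of $e^{\pm i\lambda^l\omega x}$, with amplitudes whose derivatives are $O(\omega^2\mathcal N)$. Integration by parts gives the following rule.

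($*$) When $u$ is integrated against $e^{\pm i\lambda^l\omega x}$ times a smooth cutoff supported away from the nodes, all terms except $u_l$ are negligible.

So, as long as $T_lx$ is away from the nodes, $u_l(x)$ is determined up to negligible terms by the values of $u_{l-1}$ near $T_lx$. For $l=l_*$ the same applies to $\widetilde Tx$. Start near a node and iterate down to $u_0=0$. If $\eta$ is small, Lemma 3.2 (iii) guarantees that no other node is met. Hence *every $u_l$ is negligible in a fixed neighborhood of every node, except $u_L$ on the right of $y$.*

To compute this last term, set
$$\mathsf C=\int\chi_0(a)\cos(\omega a)\,u(y+a)\,da,\qquad\mathsf S=\int\chi_0(a)\sin(\omega a)\,u(y+a)\,da.$$
For $|a|\le\eta/2$ the function $\chi_1(\cdot-a)-\chi_0$ vanishes near $0$. So ($*$) gives $\Phi_1(y+a)\simeq\mathsf C\cos\omega a+\mathsf S\sin\omega a$.

For $l\ge2$, the integral $\Phi_l$ reproduces the waves $e^{\pm i\lambda^{l-1}\omega t}$ up to $O(\omega^{-k})$ for all $k$, because $\int\chi_l=2$. The wave is thus carried along $p_1,\dots,p_L$. Step $l_*$ keeps its even part if $\nu\tau\tau'=1$ and its odd part otherwise. For $0<a\le\eta'$ we get
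$$\begin{aligned}u_L(y+a)&\simeq Z\cos\Omega a,& Z&=As^L\mathsf C&&\text{(even case)},\\ u_L(y+a)&\simeq Z\sin\Omega a,& Z&=As^L\mathsf S&&\text{(odd case)}.\end{aligned}\tag{3.5}$$

The reflection prevents this wave from exciting itself. In the odd case its contribution to $\mathsf S$ is $Z\int_0^\infty\chi_0(a)\sin\omega a\,\sin\Omega a\,da$. The integrand is even, so this is half of an integral over $\mathbb R$, and it is negligible. The same holds for $\mathsf C$ in the even case. Only $g+c\delta$ therefore contributes to $Z$. With piecewise $C^2$ norms, integration by parts gives
$$\begin{aligned}Z&\simeq As^L\big(c+O(\omega^{-2}\|g\|_{C^2})\big)&&\text{(even case)},\\ Z&\simeq As^L\big(\omega^{-1}Jg+O(\omega^{-2}\|g\|_{C^2})\big)&&\text{(odd case)}.\end{aligned}\tag{3.6}$$

*Step 3: bounds.* Let $\mathcal N_0=\|g\|+|c|$. Since only $g+c\delta$ contributes, $|Z|\le C\omega^2\mathcal N_0$ up to negligible terms. Split the integral $\Phi_l$ into a part near the nodes and a part away from them. Step 2 gives
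$$\|u_l\|\le C\omega^2\big(\|u_{l-1}\|+\mathcal N_0+|Z|\big)$$
up to negligible terms. Thus $\mathcal N\le C\omega^{2L+2}\mathcal N_0$ for large $\omega$. We may normalize $\mathcal N_0=1$, and negligible terms are then $O(\omega^{-k})$ for all $k$.

In the even case either $A$ is bounded or $c=0$. So (3.6) gives $|Z|\le C(\omega+\|g\|_{C^2})$ in both cases. For $\varphi$ in a bounded set of smooth test functions, Step 2 and (3.5) give
$$\int\varphi u\simeq\int\varphi g+c'\varphi(y)+O(\omega^{-2}|Z|),\tag{3.7}$$
where $c'=c$ in the even case and $c'=c+Z/\Omega$ in the odd case. Applied to $g=s\mathcal M'u$, this yields $\|g\|_{C^2}\le C(1+|Z|/\omega)$. Combining the two estimates, $\|g\|_{C^2}$ is bounded and $Z=O(\omega)$.

*Step 4: the limit.* Take any sequence of normalized solutions with $\omega\to\infty$. Along a subsequence $s$, $c$ and $c'$ converge, and $g$ converges in $X$. By (3.7) the limits satisfy $g=s\mathcal M_{\tau'}(g+c'\delta)$, for the original kernel $w$. They also satisfy $\|g\|+|c|=1$.

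If $\tau'=-\tau$, then $c=0$. Case (a) is odd with $A$ bounded and case (b) is even, so $c'=0$ in the limit. Then $1/s$ is an eigenvalue of $\mathcal M_{-\tau}$ with $|s|\le R_{-\tau}$. This proves the last assertion of the Lemma.

If $\tau'=\tau$, then (3.5) and (3.6) give in the limit
$$\text{(a)}\quad c'=c,\ \ \lim Jf=Jg+\alpha s^Lc;\qquad\quad\text{(b)}\quad c'=c+\alpha s^LJg,\ \ \lim Jf=Jg.$$
In both cases $(g,c')$ is a non zero element of $\Gamma(s)$. So $(c',Jg)$ is non zero, with ratio $G(s)$. Hence $(c,Jf)$ tends to a non zero vector with ratio $\widetilde G(s)$.

It follows that for large $\omega$, uniformly in $s\in\mathbb D$, every non zero solution has $(c,Jf)\ne0$ and $Jf/c$ close to $\widetilde G(s)$. A space of solutions of dimension at least two would produce all ratios. So $w_\omega$ is regular, and its transfer function tends to $\widetilde G$. □

### 3.3. Removing the poles

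Let $\mathcal O$ be the ring of functions which are holomorphic near $\mathbb D$ and real on the real axis. Each non zero element is a polynomial times a unit. So two elements without common zero in $\mathbb D$ satisfy a Bézout identity.

**Lemma 3.4.** *Let $G$ be meromorphic near $\mathbb D$ and real on the real axis, with $G(0)=0$. Finitely many operations $G\mapsto G+a$ and $G\mapsto G/(1+aG)$, with $a\in s^{L_0}\mathcal O$, transform $G$ into a function without pole in $\mathbb D$.*

*Proof.* Write $G=V_2/V_1$, where the column $V=(V_1,V_2)^T\in\mathcal O^2$ does not vanish on $\mathbb D$ and $V(0)=(1,0)^T$. The operations multiply $V$ by the elementary matrices $E_{21}(a)$ and $E_{12}(a)$. Let $\mathcal E$ be the group they generate.

We first check, as in Whitehead's lemma, that $\mathcal E$ contains every $M\in SL_2(\mathcal O)$ such that $M=\mathrm{Id}+O(s^{2L_0})$ and $u=M_{11}$ is a unit. One has
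$$M=E_{21}(M_{21}/u)\operatorname{diag}(u,u^{-1})\,E_{12}(M_{12}/u).$$
Write $u=1+s^{L_0}a$ with $a\in s^{L_0}\mathcal O$. The same factorization, applied to $E_{12}(s^{L_0})E_{21}(a)$, shows that $\operatorname{diag}(u,u^{-1})\in\mathcal E$. So $M\in\mathcal E$.

Let $p$ and $q$ be the Taylor polynomials at $0$, of degree less than $2L_0$, of $\log V_1$ and $V_2$. Set
$$B=\begin{pmatrix}e^p&0\\q&1\end{pmatrix},\qquad V^t(s)=B(s)B(ts)^{-1}V(ts),\qquad0\le t\le1.$$
These columns do not vanish on $\mathbb D$ and depend continuously on $t$. They agree modulo $s^{2L_0}$, because $B^{-1}V=(1,0)^T+O(s^{2L_0})$. They join $V^1=V$ to $V^0=(e^p,q)^T$, whose ratio has no pole.

Given $t$, choose a row $Y\in\mathcal O^2$ with $YV^t=1$. The matrix $M=\mathrm{Id}+(V^{t'}-V^t)Y$ sends $V^t$ to $V^{t'}$. For $t'$ near $t$ it is uniformly close to the identity, so $M/\sqrt{\det M}\in\mathcal E$. The orbit of the ratio $V_2^t/V_1^t$ under $\mathcal E$ is therefore locally constant in $t$, hence constant. □

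*Proof of Theorem 2.1.* By Lemmas 2.1, 2.2 and 2.4, it is enough to solve Problem 2.

Take $\tau=+$. Let $\mathcal S$ be the set of transfer functions of regular admissible kernels, which is not empty by Lemma 3.1. Consider its closure among continuous maps from $\mathbb D$ to the sphere. The operations of Lemma 3.4 are jointly continuous in $G$ and $a$. By Lemma 3.3 the closure is invariant under them when $a$ is a real monomial of degree at least $L_0$. By composition and Taylor approximation, it is invariant for all $a\in s^{L_0}\mathcal O$. By Lemma 3.4 it contains a function without pole in $\mathbb D$. This is an open condition, so $\mathcal S$ contains such a function too. By (3.1), some admissible kernel satisfies $\rho(\mathcal M_+)<1/R_+$.

Now take $\tau=-$, and define $\mathcal S$ using only the regular admissible kernels which satisfy $\rho(\mathcal M_+)<1/R_+$. This inequality survives small $L^1$ perturbations of the kernel, so $\mathcal S$ is not empty by Lemma 3.1. It is also preserved in Lemma 3.3. The same argument gives a kernel for which both inequalities hold. □

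## 4. Application to Neural Networks

The fixed point iterations for (2.1) are
$$H_{k+1}=e_0+\sum_{i=1}^r\beta_i\,H_k\circ e_i.\tag{4.1}$$
For $H_0=0$, the function $H_k$ is realized by a Neural Network of depth $k$ with the ReLU function [5, Lemma 3.2]. In the training experiments of [5] the basis functions are chosen in advance, and only $(e_0,\beta_1,\dots,\beta_r)$ is optimized. The next statement is adapted to this setting, and it allows an error at each layer.

**Proposition 4.1.** *Let $m\ge2$ and $m^{-2}<\theta<1$. Let $\mathcal C$ be a compact set of polynomials of degree exactly $n\ge2$. There are basis functions $e_1,\dots,e_r\in E_h$ and a constant $C$ such that each $H\in\mathcal C$ admits coefficients $(e_0,\beta_1,\dots,\beta_r)$ with the following property. If continuous functions $H_k$ satisfy (4.1) up to an error at most $\varepsilon$ at each step, then*
$$\|H_k-H\|\le C\theta^k\|H_0-H\|+C\varepsilon .$$

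*Proof.* Given $H\in\mathcal C$, take $\mathcal H$ from Theorem 2.1 and $k_0$ such that $\|\mathcal H^{k_0}\|<\theta^{k_0}$. On each subinterval add $n-1$ basis functions $e$ with a common slope and distinct translations. The corresponding polynomials $H''\circ e$ form a basis of $P^{n-2}$ [5, Lemma 2.3].

For $\widetilde H$ near $H$, the defect $(\widetilde H-\mathcal H\widetilde H)''$ is a small element of $P^{n-2}$ on each subinterval. It is removed by giving small weights to the added functions. The new operator satisfies (2.1) for $\widetilde H$, and the bound on its power $k_0$ persists. Its powers are therefore bounded by $C\theta^k$, locally uniformly in $\widetilde H$. Cover $\mathcal C$ by finitely many such neighborhoods and take the union of the bases. The estimate follows by summing a geometric series. □

The factors $1/4$ and $1/9$ of [5, Tables 3.1 to 3.3] can thus be approached for every polynomial. This includes the quartic $x^2+x^3+x^4$ on three subintervals, whose exact equation in [5, Table 3.4] has $K=0.94$. It also includes the Chebyshev polynomials of degree at least four on two subintervals, which admit no equation with $K<1$.

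## 5. Last remarks

Firstly, the proof gives no useful bound on the number $r$ of basis functions or on the constant $C$. They may be very large, and we make no claim of practical efficiency. We also do not know for which polynomials the value $1/m^2$ is attained.

Secondly, it is suggested in [5] to replace $E_h$ by $F_h=\{e\in V_h:\ e(I)\subset I\}$ in order to improve the contraction constant. Lemma 2.1 uses only the bound $m$ on the slopes. So Theorem 2.1 holds unchanged for $F_h$, and the larger set does not improve the infimum of the spectral radius.

Last, the lower bound concerns the operator, that is the worst initial guess. It does not exclude a faster convergence of the particular sequence which starts from $H_0=0$.
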